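# Equal Treatment of Equals, Ordinal Efficiency, and the Computational Cost of Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under general upper-bound constraints, Okumura (2025) obtains equal treatment of equals (ETE) and ordinal efficiency with polynomially many feasibility checks, but his procedure can be manipulated. We show that this defect is unavoidable for mechanisms that learn the constraint through such checks. We construct unit-demand markets with $n$ agents and a restricted domain of strict preferences in which exponentially many checks yield ETE, ordinal efficiency, and strategy-proofness. Yet for every $\varepsilon>0$ and all sufficiently large markets, any ETE and ordinally efficient mechanism making $2^{o(n)}$ checks lets some agent raise her probability of an acceptable object from at most $\varepsilon$ to at least $1-\varepsilon$ by lying. This survives a small constant error in efficiency. With exact efficiency, even weak strategy-proofness requires $2^{n/2}/(4n)$ checks in the worst case. Finally, when the constraint is an explicit list of overlapping quotas, no ETE, ordinally efficient, and weakly strategy-proof mechanism can be sampled in worst-case polynomial time unless NP = coNP.

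## 1 Introduction

This paper asks how well incentives can be protected by a probabilistic assignment mechanism that is fair, efficient, and fast. Our fairness requirement is equal treatment of equals (ETE). Our efficiency requirement is ordinal efficiency (OE).

Okumura (2025, Theorem 2) shows that these two properties are easy to attain under general upper bounds, that is, whenever taking objects away preserves feasibility. His procedure runs serial dictatorship with equals placed consecutively and then shuffles the outcome within each group of equals. It only needs to check whether given pure assignments are feasible, and it makes polynomially many such checks. He also shows that the procedure is not weakly strategy-proof.

One might hope to repair the procedure, since each neighboring combination of properties is available. Serial dictatorship with a fixed list is fast, strategy-proof, and OE. Random serial dictatorship is fast to sample, strategy-proof, and satisfies ETE. We show that no repair is possible.

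First, we consider the size of the gain from lying. We construct a class of markets, with restricted preferences, in which ETE, OE, and strategy-proofness can all be attained with $2^{O(n)}$ checks (Proposition 1). However, there is a constant $c>0$ such that an ETE and OE mechanism making at most $2^{cn}$ checks in expectation is almost as manipulable as a mechanism can be. In large markets, some agent has a probability close to zero of an acceptable object if she is truthful, and close to one if she lies (Theorem 1). The conclusion persists if the mechanism is only within a small constant distance of OE. Thus, limiting computation moves the smallest attainable gain from zero to nearly one.

Second, we consider weak strategy-proofness, which does not bound gains and therefore needs a separate argument. In a second class of markets, $2^{n/2}$ checks suffice for ETE, OE, and strategy-proofness. Even weak strategy-proofness, together with ETE and OE, requires $2^{n/2}/(4n)$ checks in the worst case (Theorem 2).

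Third, we let the mechanism read the constraint, written as a list of overlapping quotas. Computing the lottery of an ETE, OE, and weakly strategy-proof mechanism in polynomial time then implies P = NP. Drawing a single outcome in worst-case polynomial time implies NP = coNP (Theorem 3). The latter statement matters because Okumura's procedure is itself a sampling procedure.

## 2 Related Literature

The closest result is Example 7 of Okumura (2025). It shows that serial dictatorship followed by shuffling among equals is not weakly strategy-proof, even if the priority list depends on the reports. We place no restriction on the form of the mechanism, and we determine how large the gain must be.

Bogomolnaia and Moulin (2001) show that ETE, OE, and strategy-proofness are incompatible on the full preference domain with four or more agents. Their probabilistic serial mechanism is fast and attains ETE, OE, and weak strategy-proofness. Budish et al. (2013) extend it to quotas that are nested or disjoint. Nguyen et al. (2016), Balbuzanov (2022), and Aziz and Brandl (2022) give further extensions, but weak strategy-proofness is lost; for the first of these, see Kornbluth et al. (2025). Kojima (2009) and Aziz (2014) prove impossibility results for weak strategy-proofness with additive multi-unit preferences and fairness requirements stronger than ETE. None of these impossibility results concerns computation. In our markets the axioms are compatible, and computation is the only obstacle.

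Kawase et al. (2022) show that finding an OE and envy-free assignment is NP-hard under additive preferences and constraints on bundles. In our setting the fairness and efficiency requirements are easy to meet, and the hardness comes from incentives. Separations of this kind are known for welfare approximation with monetary transfers; see Papadimitriou et al. (2008) and Dobzinski (2011). We know of no earlier one for ETE and OE.

Several tools are borrowed. Lemma 1 is the ordinal efficiency welfare theorem of McLennan (2002) and Carroll (2010). Hiding feasible sets from an oracle algorithm is a standard method (Jensen and Korte, 1982), as is using Ramsey's theorem to make a rule depend only on the order of its inputs (Yao, 1981). The averaging in Claim 1 is familiar from hat-guessing arguments (Aggarwal et al., 2005). Example 1 adapts Example 5 of Okumura (2025), which he credits to Minoru Kitahara.

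## 3 Model

Let $A$ be a set of $n$ agents and $O$ a finite set of object types. Each agent receives at most one object, so the set of individual assignments is $X=O\cup\{\mathbf 0\}$. A **pure assignment** is a vector $y\in X^A$, and $Y$ is the set of feasible ones. The set $Y$ satisfies **general upper bounds** if replacing any $y_a$ by $\mathbf 0$ preserves feasibility.

Agent $a$ has a strict preference $\succ_a$ over $X$. An object is **acceptable** if she prefers it to $\mathbf 0$, and she is **served** if she receives an acceptable object. A feasible pure assignment is **efficient** if no feasible pure assignment Pareto dominates it.

In all our markets, $Y$ satisfies general upper bounds and feasibility depends only on the number of assigned copies of each type. Agents are **equals** if they report the same preference. Thus, Assumptions 1 and 2 of Okumura (2025) hold.

An **assignment** is a lottery $\sigma$ over $Y$. It satisfies **ETE** if equals receive the same distribution over $X$. Let $\bar F_a(x,\sigma)$ be the probability that $a$ receives $x$ or something she prefers to $x$. We say that $\sigma'$ **dominates** $\sigma$ for $a$ if $\bar F_a(x,\sigma')\ge \bar F_a(x,\sigma)$ for all $x$, and does so **strictly** if some inequality is strict.

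An assignment is **OE** if no assignment dominates it for all agents and strictly for some agent. It is **$\delta$-OE** if there is an OE assignment under which every agent's distribution differs by at most $\delta$ in total variation.

Fix $A$, $O$, a class of constraints, and a set of admissible preferences for each agent. A **mechanism** is a randomized algorithm that reads the reports, makes **checks** of the form "is $y\in Y$?", and, with probability one, halts with a member of $Y$. We write $f(Y,\succ)$ for the distribution of its output. Until Section 5.2, checks are its only access to $Y$, and all other computation is free. An algorithm that outputs a whole lottery is covered, since it can sample that lottery without further checks. Okumura's procedure makes at most $n|X|$ checks.

A mechanism satisfies ETE, OE, or $\delta$-OE if $f(Y,\succ)$ always does. It is **strategy-proof** if, for every agent, the truthful outcome always dominates the outcome of every admissible misreport. It is **weakly strategy-proof** if the outcome of an admissible misreport never strictly dominates the truthful outcome for her. Lower bounds for restricted classes apply in particular to mechanisms defined for all general upper bounds and all preferences.

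**Lemma 1.** *If $\sigma$ is OE, there are functions $u_a:X\to\mathbb R$ representing $\succ_a$, with $u_a(\mathbf 0)=0$, such that every $y\in\mathrm{Supp}(\sigma)$ maximizes $\sum_a u_a(y_a)$ over $Y$.*

**Proof.** The assignment $\sigma$ maximizes $\sum_{a,x}\bar F_a(x,\sigma')$ among assignments $\sigma'$ satisfying $\bar F_a(x,\sigma')\ge\bar F_a(x,\sigma)$ for all $a$ and $x$. By linear programming duality, there are $\lambda_{ax}\ge0$ such that $\sigma$ maximizes $\sum_{a,x}(1+\lambda_{ax})\bar F_a(x,\sigma')$ among all assignments. This objective is expected total utility for
$$u_a(x')=\sum_{x:\,x'\succsim_a x}(1+\lambda_{ax}).$$
Subtract a constant from each $u_a$ to obtain $u_a(\mathbf 0)=0$. **Q.E.D.**

In particular, every outcome of an OE assignment is efficient. Under general upper bounds, an efficient outcome gives nobody an unacceptable object.

## 4 Gains from Manipulation

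### 4.1 Regional markets

By Ramsey's theorem (Ramsey, 1930), there is an integer $T$ such that every coloring of the pairs in $[T]=\{1,\dots,T\}$ with eight colors contains a monochromatic triangle. Fix such a $T$.

There are $d$ regions, each with four agents and $T$ object types, so $n=4d$. An agent may rank the types of her own region in any order above $\mathbf 0$. She ranks all other types below $\mathbf 0$ in a fixed order.

Fix a national cap $K<2d$, known to the mechanism. Let $Y_K$ consist of the pure assignments that use at most two objects from each region and at most $K$ objects in total.

An **exemption** $S=(S_i)_{i\in I}$ specifies a set $I$ of regions and, for each $i\in I$, a multiset $S_i$ of two objects of region $i$. The constraint $Y_{K,S}$ keeps the regional caps, but waives the national cap whenever the objects used from each $i\in I$ form a sub-multiset of $S_i$. The **regional markets** are $Y_K$ and all the constraints $Y_{K,S}$. Each satisfies general upper bounds.

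**Proposition 1.** *For regional markets, some mechanism making $2^{O(n)}$ checks satisfies ETE, OE, and strategy-proofness.*

**Proof.** The mechanism learns $Y$ by checking one assignment for each of the at most $(T+1)^{2d}$ multisets of objects that respect the regional caps.

First, suppose $Y=Y_K$. Fix numbers $k_i\in\{0,1,2\}$ summing to $K$, and give $k_i$ uniformly chosen agents of region $i$ their first choices. This rule is strategy-proof and satisfies ETE. It is OE because the first-choice probabilities already sum to $K$.

Second, suppose $Y=Y_{K,S}$, and fix such an $S$ independently of the reports. We serve every agent with probability $1/2$, as follows.

- If $i\notin I$, two uniformly chosen agents receive their first choices.
- If $S_i=\{o,o\}$, two uniformly chosen agents receive $o$.
- If $S_i=\{o,o'\}$ with $o\ne o'$, name the objects so that $j\ge2$ agents of the region prefer $o$. Each of them receives $o$ with probability $1/j$ and $o'$ with probability $1/2-1/j$. The others receive $o'$ with probability $1/2$. The Birkhoff–von Neumann theorem implements these probabilities.

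ETE holds, and misreports cannot help in the first two cases. In the third, an agent receives her reported favorite of the two objects with probability at least $1/4$, and the other with probability at most $1/4$. Hence, reversing their order cannot help either.

Finally, an assignment that dominates this one for all agents must always serve $2d$ agents. It therefore serves each agent with probability exactly $1/2$ and uses exactly $S_i$ in each $i\in I$. This fixes all distributions in the first two cases. In the third, each of the $j$ agents needs at least $1/j$ of $o$, which again fixes all distributions. **Q.E.D.**

The following example shows why such randomization is risky when $Y$ is not fully known.

#### Example 1

Let $d=2$ and $K=3$. In region 1, two equals rank $o$ first and two equals rank $o'$ first. Give their first choices to one random member of each pair and to one random agent of region 2. This assignment is OE under $Y_K$.

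Now suppose there is an exemption with $I=\{1\}$ and $S_1=\{o,o\}$. We could toss a coin to decide which whole pair to serve. Nobody in region 1 is affected, and half of the time a second agent of region 2 can be served. Thus, the exemption destroys OE even though the original lottery never uses two copies of $o$.

A fast mechanism cannot rule out all exemptions of this kind. This leads to our main result.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that, for all sufficiently large $d$ and a suitable cap $K$, the following holds.*

*Suppose that a mechanism for regional markets with $n=4d$ agents satisfies ETE and $\delta$-OE, and makes at most $2^{cn}$ checks in expectation on every input. Then, at some profile under $Y_K$, some agent is served with probability at most $\varepsilon$ when truthful, and with probability at least $1-\varepsilon$ after an admissible misreport.*

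Suppose this agent's utilities lie in $[0,1]$ and are close to one for acceptable objects and close to zero otherwise. She then gains almost $1-2\varepsilon$, whereas no mechanism allows a gain above one.

### 4.2 A single region

For each region and each $t\in[T]$, fix an admissible preference that ranks the $t$-th object type first, and call it **report $t$**. We use only these reports. Put $\theta=\varepsilon/14$.

The next lemma says that a region that uses its capacity, and essentially randomizes only among equals, must allow a very large gain.

**Lemma 2.** *Let $p:[T]^4\to[0,1]^4$ satisfy the following at every $\tau\in[T]^4$:*

1. *$p_a(\tau)=p_b(\tau)$ whenever $\tau_a=\tau_b$;*
2. *$2-\theta\le\sum_a p_a(\tau)\le2$;*
3. *no two agents with different reports both have values in $[4\theta,1-4\theta]$.*

*Then there are an agent $a$ and profiles $\tau,\tau'$, differing only in her report, with $p_a(\tau)\le\varepsilon$ and $p_a(\tau')\ge1-\varepsilon$.*

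**Proof.** An agent's **status** is *low* if her value is at most $\varepsilon$, and *high* if it is at least $1-\varepsilon$. Suppose that no agent can reverse her status by changing her own report. We first make two observations.

(i) *If the agents form two pairs with different reports, one pair is low and the other is high.* By conditions 1 and 2, the two common values have a sum in $[1-\theta/2,1]$. By condition 3, one of them is within $4\theta$ of $0$ or $1$.

(ii) *If there are exactly three different reports, each of the two unpaired agents has a status. If their statuses agree, the pair has the opposite status.* To see this, let $a$ be unpaired. If $p_a\in[4\theta,1-4\theta]$, condition 3 puts each of the other three values within $4\theta$ of an integer, and condition 2 puts $p_a$ within $13\theta$ of an integer. So in every case, $p_a$ is within $13\theta$ of $0$ or $1$. If both unpaired values are at least $1-13\theta$, the pair's value is at most $13\theta$. If both are at most $13\theta$, it is at least $(2-27\theta)/2\ge1-\varepsilon$.

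For $t<t'$ and $e\in\{\{1,2\},\{1,3\},\{2,3\}\}$, let $\chi_e(t,t')$ be the status of the agents in $e$ when they report $t$ and the other two report $t'$. Color $\{t,t'\}$ by these three statuses. By the choice of $T$, there are $t_1<t_2<t_3$ on whose pairs each $\chi_e$ is constant. Two of the three constants agree. After renaming agents $1,2,3$, we may assume $\chi_{\{1,2\}}=\chi_{\{1,3\}}=\chi$. Let $\bar\chi$ be the opposite status.

First, consider $(t_1,t_1,t_2,t_3)$. Agent 3 would have status $\bar\chi$ by reporting $t_3$, and agent 4 would have status $\bar\chi$ by reporting $t_2$. By (ii) and our supposition, both have status $\bar\chi$ already. Hence, agent 2 has status $\chi$.

Second, consider $(t_1,t_3,t_2,t_3)$. Agent 1 would have status $\chi$ by reporting $t_2$, and agent 3 would have status $\chi$ by reporting $t_1$. So both have status $\chi$ already, and agent 2 has status $\bar\chi$.

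These two profiles differ only in the report of agent 2, a contradiction. **Q.E.D.**

### 4.3 Many regions

**Proof of Theorem 1.** Put
$$M=T^4,\qquad c=\frac1{16M},\qquad \eta=\frac{\theta}{8M},\qquad \delta=\frac{\eta\theta}{8},\qquad s=\lceil\eta d\rceil,\qquad K=2d-s .$$
Take $d$ so large that $s\le2\eta d$ and $2^{-d/(4M)}\le\delta$. Suppose that $f$ satisfies the hypotheses but admits no such manipulation.

For a profile $\tau\in[T]^A$, let $p_a$ be the probability that $f(Y_K,\tau)$ serves $a$. Call a region **short** if its four probabilities sum to less than $2-\theta$. Call it **mixed** if it is not short and two of its agents with different reports have probabilities in $[4\theta,1-4\theta]$.

**Claim 1.** *At some profile, the set $I$ of mixed regions satisfies $|I|-s\ge d/(2M)$.*

**Proof of Claim 1.** Fix a region and all reports outside it. By ETE and Lemma 2, at least one of its $M$ local profiles makes it short or mixed. Thus, at a uniformly random profile, the expected number of short or mixed regions is at least $d/M$. Fix a profile with at least that many.

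Every efficient outcome in $Y_K$ serves exactly $K$ agents, so $\delta$-OE gives $\sum_a p_a\ge K-4d\delta$. The regions' shortfalls from $2$ are nonnegative and sum to at most $s+4d\delta\le3\eta d$. Hence, at most $3\eta d/\theta=3d/(8M)$ regions are short. It follows that $|I|\ge5d/(8M)$, while $s\le d/(8M)$. **Q.E.D.**

Fix this profile $\tau$. In a region $i\in I$, let $a,b$ be two agents who witness that it is mixed. Name the other two $a',b'$ so that $p_{a'}\ge p_{b'}$. Since the four probabilities have a sum in $[2-\theta,2]$,
$$p_a,p_b\in[4\theta,1-4\theta],\qquad p_{a'}\ge\tfrac72\theta,\qquad p_{b'}\le1-4\theta. \tag{1}$$
The two **candidates** for $S_i$ are the multiset of first choices of $a',a$ and that of $a',b$. They are distinct because $\tau_a\neq\tau_b$.

**Claim 2.** *For some choice $S$ of one candidate in each $i\in I$, the assignments $f(Y_{K,S},\tau)$ and $f(Y_K,\tau)$ differ by at most $\delta$ in total variation.*

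**Proof of Claim 2.** Choose the candidates independently and uniformly. Run the mechanism under both constraints with the same random draws. The runs agree unless the run under $Y_K$ checks a member of $Y_{K,S}\setminus Y_K$.

Fix $y\notin Y_K$ that respects the regional caps. It uses more than $2d-s$ objects, so it uses two objects from at least $|I|-s$ regions of $I$. If $y\in Y_{K,S}$, those two objects must equal $S_i$ in each such region. This has probability at most $2^{-(|I|-s)}$.

The run under $Y_K$ is independent of $S$. Therefore, the two runs differ with probability at most
$$2^{cn}\,2^{-d/(2M)}=2^{-d/(4M)}\le\delta .$$
Some fixed $S$ satisfies the same bound. **Q.E.D.**

Fix this $S$. By $\delta$-OE, there is an assignment $\sigma^*$ that is OE under $Y_{K,S}$ and serves each agent $v$ with a probability $p^*_v$ satisfying $|p^*_v-p_v|\le2\delta$.

Every efficient outcome in $Y_{K,S}$ serves either $K$ or $2d$ agents. Indeed, if it serves fewer than $K$, another agent can be served within $Y_K$. If it serves more than $K$ but fewer than $2d$, it uses the exemption, and another agent can be served within the exemption.

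Let $\rho$ be the probability that $\sigma^*$ serves $2d$ agents. Then
$$K+\rho s=\sum_v p^*_v\le K+8d\delta,\qquad\text{so}\qquad \rho\le 8\delta/\eta=\theta. \tag{2}$$

Take utilities for $\sigma^*$ from Lemma 1, and let $w_v>0$ be agent $v$'s utility for her first choice.

**Claim 3.** *In every region $i\in I$, $w_{a'}\ge w_a=w_b\ge w_{b'}$.*

**Proof of Claim 3.** Call $y\in\mathrm{Supp}(\sigma^*)$ *regular* if $y\in Y_K$ and $y$ serves two agents of region $i$. Since $i$ is not short, $\sigma^*$ serves fewer than two of its agents with probability at most $\theta+8\delta$. By (2), the irregular outcomes have total probability at most $2\theta+8\delta<3\theta$.

By (1) and $2\delta<\theta/2$, each of $a,b,a'$ is served under $\sigma^*$ with probability above $3\theta$, and hence in some regular outcome. Likewise, each of $a,b,b'$ is unserved in some regular outcome.

In a regular outcome, we can replace the allocation in region $i$ by giving any two of its agents their first choices, and remain in $Y_K$. By Lemma 1, the two served agents must therefore have the two largest weights in the region.

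Consequently, $w_a,w_b,w_{a'}$ are at least the second largest weight, and $w_a,w_b,w_{b'}$ are at most the third largest. The claim follows. **Q.E.D.**

Now, in every region, give their first choices to two agents of maximum total weight. By Claim 3, in each $i\in I$ we can select them so that their objects are exactly $S_i$. The resulting outcome belongs to $Y_{K,S}$.

Its total utility strictly exceeds that of every outcome in $Y_K$, since the latter serves fewer than two agents in some region and all weights are positive. But by (2), the support of $\sigma^*$ contains an outcome in $Y_K$. This contradicts Lemma 1. **Q.E.D.**

**Remark 1.** The tolerance $\delta$ must tend to zero with $\varepsilon$. Run random serial dictatorship with probability $\delta$, and Okumura's procedure otherwise. This mechanism is fast and satisfies ETE and $\delta$-OE, and no misreport raises any $\bar F_a(x,\cdot)$ by more than $1-\delta$.

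## 5 Weak Strategy-proofness

### 5.1 Paired markets

There are now $d\ge2$ regions with two agents each, so $n=2d$. Region $i$ has two **premium** types $o_i^0,o_i^1$ and one **basic** type $z_i$. Its agents have two admissible preferences,
$$o_i^b\succ o_i^{1-b}\succ z_i\succ\mathbf 0,\qquad b\in\{0,1\},$$
with all other types below $\mathbf 0$ in a fixed order.

At most one object from each region may be used. An outcome is **full** if it uses a premium object from every region. It then has a **pattern** $h\in\{0,1\}^d$, where region $i$ uses $o_i^{h_i}$. For $H\subseteq\{0,1\}^d$, the **paired market** $Y^H$ allows all non-full outcomes, together with the full outcomes whose patterns lie in $H$. It satisfies general upper bounds.

Again, the axioms are compatible.

**Proposition 2.** *For paired markets, some mechanism making $2^{n/2}$ checks satisfies ETE, OE, and strategy-proofness.*

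**Proof.** One check per pattern reveals $H$. If $H=\emptyset$, toss a coin in each region. The winner receives $z_d$ in region $d$ and her first choice elsewhere. This is strategy-proof and satisfies ETE. It is OE because preserving the first-choice probabilities exhausts the $d-1$ premium objects that can be used, and region $d$ can serve only one agent.

Suppose $H\ne\emptyset$. Let $m_i\in\{0,\frac12,1\}$ be the fraction of agents in region $i$ who rank $o_i^1$ first. Choose $\pi\in\mathrm{conv}(H)$ one coordinate at a time. Given $\pi_1,\dots,\pi_{i-1}$, the feasible values of $\pi_i$ form an interval $[l_i,r_i]$, and we take its point closest to $m_i$.

Draw a pattern from $H$ with mean $\pi$. In each region, choose the recipient so that each agent is served with probability $1/2$ and the recipient is as likely as possible to get her first choice. This maximum probability is $1-|\pi_i-m_i|$. Between equals, use a fair coin, so ETE holds.

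An assignment that dominates this one for all agents is always full and serves each agent with probability $1/2$. Let $\pi'$ be its mean pattern. Domination gives $|\pi'_i-m_i|\le|\pi_i-m_i|$ for every $i$, so $\pi'=\pi$ by induction on $i$. Thus, no first-choice probability can have increased, and OE holds.

For incentives, by symmetry consider an agent who prefers $o_i^1$. She cannot affect $[l_i,r_i]$ or her probability of being served. If her partner reports $o_i^1$ first, she receives it with probability $r_i/2$ when truthful, and with probability at most $\max\{r_i-\frac12,0\}\le r_i/2$ when lying. Otherwise, she receives it with probability at least $\min\{l_i,\frac12\}\ge l_i/2$ when truthful, and with probability $l_i/2$ when lying. **Q.E.D.**

For the lower bounds, note that an efficient outcome serves exactly one agent in each region, because a basic object can be added in an unused region. If the outcome is efficient and not full, it uses exactly one basic object, since one of two could be upgraded. Moreover, every holder of a premium object then has her first choice.

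Let $\succ^*$ be a profile at which the two agents of every region disagree. Call a set $R$ of non-full outcomes **rich** if all but at most two of the $2d$ premium types are used by some member of $R$. Every rich set is nonempty and has a rich subset of size at most $2d$.

**Lemma 3.** *Let $f$ satisfy ETE, OE, and weak strategy-proofness. If the support of $f(Y^H,\succ^*)$ contains no full outcome, then it is rich.*

**Proof.** Suppose that $o_i^b$ is never used. The agent who ranks it first then receives only $z_i$ or $\mathbf 0$.

If she copies her partner's report, ETE and efficiency give her an acceptable object with probability exactly $1/2$, and $\mathbf 0$ otherwise. This strictly dominates her truthful outcome unless the latter gives her $z_i$ with probability at least $1/2$.

Exactly one basic object is used in every outcome at $\succ^*$. So at most two agents receive one with probability at least $1/2$, and at most two premium types are unused. **Q.E.D.**

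Call a pattern $h$ **compatible** with $R$ if $R$ uses $o_i^{h_i}$ in every region $i$ where it uses any premium type. If $R$ is rich, compatibility prescribes at most two coordinates of $h$ and leaves the others free.

**Lemma 4.** *Let $\sigma$ be OE under $Y^H$, and let $R$ be a nonempty set of non-full outcomes in its support. Then no $h\in H$ is compatible with $R$.*

**Proof.** Take utilities from Lemma 1. For an object $o$ of region $i$, let $w(o)$ be the larger of the two utilities that the agents of region $i$ have for it. Then $w(o_i^b)>w(z_i)$ for both $b$. The total utility of each $y\in R$ is the sum of $w$ over the objects it uses.

If some member of $R$ uses $o_i^b$, then $w(o_i^b)\ge w(o_i^{1-b})$, because changing the premium type or its recipient keeps that outcome non-full.

Suppose that $h\in H$ is compatible with $R$, and take $y\in R$. In every region, $w(o_i^{h_i})$ is at least the value of the object that $y$ uses. The inequality is strict where $y$ uses a basic object. Thus, a feasible outcome with pattern $h$ has greater total utility than $y$, a contradiction. **Q.E.D.**

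**Theorem 2.** *Every mechanism for paired markets that satisfies ETE, OE, and weak strategy-proofness makes at least $2^{n/2}/(4n)$ checks with positive probability on some input.*

**Proof.** Consider the input $(Y^\emptyset,\succ^*)$. A *run* is a finite sequence of checks and answers followed by an output. By Lemma 3, there are at most $2d$ runs, each of positive probability, whose outputs form a rich set $R$. At least $2^{d-2}$ patterns are compatible with $R$.

Suppose that each of these runs makes fewer than $2^{d-2}/(2d)=2^{n/2}/(4n)$ checks. Then some compatible pattern $h$ is checked in none of them. The same runs therefore have positive probability under $Y^{\{h\}}$. Hence, $R$ lies in the support of $f(Y^{\{h\}},\succ^*)$, contradicting Lemma 4. **Q.E.D.**

By Proposition 2, this bound is tight for paired markets up to the factor $4n$.

### 5.2 Explicit quotas

A **quota** bounds the total number of objects used from a specified set of types. We now give the mechanism the full list of quotas defining $Y$ and measure its running time. A randomized algorithm may draw uniform integers from ranges written in binary, so it can shuffle equals exactly.

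**Theorem 3.** *Suppose that $f$ satisfies ETE, OE, and weak strategy-proofness for every paired market that is presented by a list of quotas.*

1. *If a deterministic polynomial-time algorithm lists the support of $f(Y,\succ)$, then* P = NP.
2. *If an algorithm with polynomial worst-case running time samples from $f(Y,\succ)$, then* NP = coNP.

**Proof.** Let $\varphi$ be a 3-CNF formula in $k$ variables. Put $d=3k$, and let $H$ be the set of $h\in\{0,1\}^d$ for which
$$\varphi(h_1\oplus h_2\oplus h_3,\ \dots,\ h_{d-2}\oplus h_{d-1}\oplus h_d)$$
is true. If $\varphi$ is unsatisfiable, then $H=\emptyset$. Otherwise, any prescription of two coordinates extends to a member of $H$. By Lemma 4, it follows that

$(*)$ if $\varphi$ is satisfiable, the support of an OE assignment under $Y^H$ contains no rich set.

Each clause of $\varphi$ depends on at most nine coordinates of $h$. So $H$ is the solution set of a CNF formula $\psi$ computable in polynomial time.

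Impose a quota of one on each region. For each clause $C$ of $\psi$, impose a quota of $d-1$ on
$$\{o_i^b:\ \text{the literal } (h_i=b) \text{ does not occur in } C\}.$$
A non-full outcome that respects the regional quotas also respects this one. A full outcome respects it if and only if its pattern satisfies $C$. Thus, these quotas define $Y^H$. Let $\sigma=f(Y^H,\succ^*)$.

For the first statement, a full outcome in the support of $\sigma$ shows that $\varphi$ is satisfiable. If there is none, the support is rich by Lemma 3, and $\varphi$ is unsatisfiable by $(*)$. Listing the support therefore decides satisfiability.

For the second statement, define a certificate to be a list of at most $2d$ sequences of random draws on which the sampler's outputs form a rich set. It has polynomial length and can be verified in polynomial time. If $\varphi$ is unsatisfiable, Lemma 3 provides a certificate. If $\varphi$ is satisfiable, $(*)$ excludes one. Hence, unsatisfiability is in NP. **Q.E.D.**

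The same obstacle arises in course allocation.

**Corollary 1.** *Both conclusions of Theorem 3 hold for ETE, OE, and weakly strategy-proof mechanisms that assign bundles of unrestricted size subject only to object capacities, even when each agent lists just three acceptable bundles.*

**Proof.** Make each quota a course whose capacity is that quota. Replace each object type by the bundle containing one seat in every quota to which it belongs, plus a private unit-capacity course to keep the bundles distinct. Rank unlisted bundles below $\mathbf 0$ in a fixed order.

An OE mechanism never assigns an unlisted bundle, so it induces a mechanism for the paired market. The induced mechanism inherits ETE and weak strategy-proofness. It also inherits OE, since every outcome of the paired market is feasible in the course market. **Q.E.D.**

## 6 Concluding Remarks

The manipulability of serial dictatorship with consecutive equals does not come from its particular form. Under general upper bounds, every ETE and OE mechanism that relies on subexponentially many feasibility checks allows a gain approaching the largest possible one. This happens even in markets where a slower mechanism removes the gain entirely.

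Our results have three limitations. First, they concern the worst case, and the constants $c$ and $\delta$ in Theorem 1 are very small. We do not determine the trade-off between incentives and larger efficiency losses. Second, Theorems 2 and 3 use exact OE and worst-case bounds on computation, because weak strategy-proofness can be secured by events of very small probability. Third, the quotas in Theorem 3 overlap heavily, and the bundles in Corollary 1 are large. Our arguments do not decide whether a fast mechanism exists when bundles have bounded size.
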